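# Noise alone polarizes Bayesian support for resolved local branches in large phylogenies

Claude

*Autonomous unpublished manuscript*

**Significance.** Posterior probabilities near 100% are routine in Bayesian phylogenetics. Existing explanations concern a fixed number of nearly tied models. We prove that slight independent noise in long sequences forces such values on almost all local branches that the posterior regards as well resolved. The proof assumes that terminal branches in the model are not arbitrarily short. The true history is arbitrary, and the number of species may far exceed the number of sites.

**Abstract.** Yang and Zhu showed that the posterior polarizes between distinct, equally wrong models, and proposed this as a cause of spuriously high support for phylogenies. We prove a polarization theorem for trees of arbitrary size. The data are any alignment of $s$ species and $n$ sites, subjected to independent errors at a fixed positive rate. The analysis uses any Markov substitution model whose root frequencies and terminal transition probabilities are bounded below. The prior is otherwise arbitrary and may depend on $n$ and $s$. Call a quartet in a tree regular if it lies in a neighborhood of bounded size with no saturated branch, and if its central path and the branches leaving that neighborhood are not too short. If $n/\log s\to\infty$, then in a tree drawn from the posterior, all but $o(s)$ regular quartets have posterior probability near 1. The condition on $n$ cannot be weakened. If the prior also bounds all branch lengths away from zero and infinity, almost every branch gets local support near 100%, even when the sequences evolved on a star tree. The results extend to mixtures of $K$ site classes when $K=o(n)$ and $\log K=o(s)$.

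## Introduction

Bayesian analyses of long alignments give nearly every branch a posterior probability close to 1, even when different analyses contradict one another. Yang and Zhu [1] offered an explanation. When two models are equally wrong but predict different data, their log Bayes factor fluctuates on the scale $\sqrt n$, so one model takes almost all the probability. They called this type-3, or "ugly", behavior. They illustrated it by simulation with four species and suggested that it operates in real phylogenies.

The failure of posteriors to settle between tied models goes back to Berk [2]. Huggins and Miller [3] obtained limit laws for several nearly tied models, and Oelrich et al. [4] analyzed overconfidence in regression. Nagayasu and Watanabe [5] expanded the marginal likelihood when several distributions fit best. For a correct model on three species, the star-tree paradox is known to persist under broad classes of priors [6, 7].

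These results concern a fixed number of models and independent observations. They leave open whether the explanation applies to a large phylogeny. There are $(2s-5)!!$ topologies, and the branch lengths may outnumber the sites. A close contest between two given trees is unlikely, but among so many trees the best one might always have close rivals. The history of the sequences need not be a tree at all.

Here we show that polarization survives in this setting as a local property, provided only that $n/\log s\to\infty$. We assume a little independent noise in the data and a lower bound on terminal branches in the model. The theorem needs no ties, no best-fitting parameter and no independence among sites in the underlying history. The main text states the results, and the SI Appendix contains the proofs.

## Results

### Problem description

The data form an alignment $X=(X_{ij})$ of $n$ sites and $s\ge4$ species over four letters. Our assumption about the truth is the following.

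**(N)** There is a random variable $Z$ such that, given $Z$, the entries $X_{ij}$ are independent and each takes every letter with probability at least $\varepsilon>0$.

For example, $Z$ may be any alignment, and $X$ a copy of it with sequencing errors. Any dependence among sites, selection or hybridization is then allowed in $Z$. Independent substitutions on terminal branches can also supply the noise.

In the analysis, a parameter value $\theta$ specifies:

- a binary unrooted tree $T$, with an internal node designated as the root;
- an allocation of the sites to $K$ classes;
- for each class, a root distribution and a transition matrix for every branch.

Given $\theta$, sites evolve independently as Markov chains on $T$. The case $K=1$ includes the Jukes–Cantor (JC), general time-reversible and general Markov models. Larger $K$ covers discrete rate classes, partitions and finite mixtures. Identity matrices on internal branches represent polytomies. We assume:

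**(M)** All root frequencies, and all entries of the matrices on terminal branches, are at least $\eta>0$.

Under JC this is a lower bound on terminal branch lengths. The prior is any distribution on such $\theta$, and it may change with $n$ and $s$. Put

$$\lambda=\frac{\log s+K}{n}+\frac{\log K}{s}. \tag{1}$$

For $K=1$, the condition $\lambda\to0$ says exactly that $n/\log s\to\infty$.

We next say what it means for a tree to resolve four species. Fix a constant $R$. A branch is *mixing* if, in every class, all entries of its matrix are at least $1/R$. It is *unsaturated* if, in every class, its matrix has $|\det|\ge1/R$. Under JC these are a lower and an upper bound on the branch length.

A set $Q$ of four species is **$R$-regular** in $\theta$ if it lies in a subtree $S$ of $T$ such that:

1. $S$ has at most $R$ branches, all unsaturated;
2. every branch leaving $S$ is mixing;
3. some branch on the central path of $Q$ is mixing.

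Each species belongs to a bounded number of regular quartets, so a tree has $O(s)$ of them.

### Polarization for any history and any prior

Draw $X$ from the truth and then $\theta$ from the posterior. Let $P_Q$ be the posterior probability of the topology that the sampled tree $T$ induces on $Q$. The expected doubt about regular quartets, per species, is

$$U_R=\frac1s\,\mathbb E\sum_{Q\ R\text{-regular in }\theta}(1-P_Q). \tag{2}$$

Call a prior *$R$-bounded* if, with prior probability 1, all branches are mixing and unsaturated.

**Theorem 1.** *Fix $\varepsilon,\eta$ and $R$. Under (N) and (M), $U_R\to0$ as $\lambda\to0$, uniformly over the true distribution and the prior. For $R$-bounded priors, $U_R\le C\lambda^{\kappa}$, where $C,\kappa>0$ depend only on $\varepsilon,\eta,R$.*

By Markov's inequality, the expected number of regular quartets with support below 99% is $o(s)$. Regularity is required only in the sampled tree. The rival trees may have polytomies or saturated branches anywhere.

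The theorem is a local form of the distinction in [1] between distinct and indistinct models. Apart from $o(s)$ exceptions, the posterior can remain in doubt about a local quartet only where its own branch lengths degenerate.

The mechanism resembles the suppression of phase coexistence by random fields [8, 9], and (N) is the setting of smoothed analysis [10]. Posterior uncertainty about the prediction of a letter makes the posterior overfit that letter, as in the theory of information criteria [11]. A parameter with a short description cannot overfit $ns$ independent letters.

The obstacle is that the prediction for one letter depends on the noise in all the other species. With short internal branches this dependence need not decay. We control it by revealing ancestral states at a sparse set of nodes, on a scale chosen so that revealing more changes little. That choice is in the spirit of pinning lemmas [12].

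### Branches and clades

An internal branch has four adjacent subtrees. Its *local quartet* consists of a nearest species in each, where distance counts branches and ties are broken by label. This is the short-quartet construction of [13]. The *local support* of the branch is $P_Q$ for that quartet.

A *clade* is the set of species on one side of an internal branch. Write $P(J)$ for the posterior probability that $J$ is a clade.

**Theorem 2.** *Fix $\varepsilon,\eta,R$, and assume (N), (M) and an $R$-bounded prior. As $\lambda\to0$, uniformly over the truth and the prior:*

*(a) For every $\alpha>0$, the expected fraction of internal branches of $T$ with local support above $1-\alpha$ tends to 1.*

*(b) For every fixed $m$,*

$$\mathbb E\sum_{J:\,|J|\le m}P(J)\{1-P(J)\}=o(s). \tag{3}$$

Thus only $o(s)$ clades of bounded size have posterior probability between 1% and 99%.

Both theorems remain true if (N) holds for only $n'$ of the sites, with the other columns determined by $Z$. One replaces $n$ by $n'$ in (1). The reason is that conditioning on those other columns merely changes the prior.

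### Star-tree paradox with many species

**Corollary.** *Let the sequences evolve under JC on a star tree with a fixed common branch length $t>0$. Let the site rates be i.i.d. from a fixed distribution that is not concentrated at zero. Analyze the data under (M), with an $R$-bounded prior that is invariant under relabeling of species. If $\lambda\to0$, the mean local support of the branches of $T$ tends to 1. In an independent alignment, the same quartet topologies have mean support exactly $1/3$.*

These data carry no information about any binary tree. Nevertheless, almost every one of the $s-3$ branches receives nearly full local support.

### The number of sites needed

**Theorem 3.** *Let all entries of $X$ be independent and uniform, with $n\to\infty$ and $n\le A\log s$ for a constant $A$. There are priors for the JC model, with $K=1$ and $\eta=0.03$ and with infinite branch lengths allowed, for which $\liminf U_{40}>0$.*

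For single-class models, $n/\log s\to\infty$ is therefore the exact growth condition for polarization under all priors.

## Discussion

### High support in large trees

The explanation proposed in [1] holds far beyond a few tied trees. For regular quartets, support near 100% is the typical outcome whether the signal is strong, conflicting or absent. Such a value may accompany a correct branch, but without confidence in the model it does not show that the branch is correct.

### Priors and richer models

Two proposed remedies are to give polytomies prior probability [14] and to shrink internal branches as $n$ grows [15]. Theorem 1 covers both. They can moderate local support on a positive fraction of the tree only by making the quartets concerned nonregular, for instance by collapsing branches. They cannot keep the posterior divided between well-resolved alternatives. Adding site classes does not help while $\lambda\to0$.

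Resampling methods lie outside the theorem. For fixed numbers of models they are known to behave differently [3, 16].

### Limitations

The results allow $o(s)$ exceptions and do not cover individual deep branches or large clades. For an unrestricted prior, Theorem 1 does not say how many quartets are regular, since that depends on the data. The constants are too large for numerical use. We do not know whether (M) can be removed for standard substitution models.

## SI Appendix

### Notation

All bounds are uniform, so we condition on $Z$. Write $c=(i,j)$ for a cell of the alignment and $N=ns$. The entries $X_c$ are independent, with laws $g_c\ge\varepsilon$. Constants $C$ depend only on $\varepsilon$ and $\eta$ unless stated otherwise. The variance of a vector is the sum of its coordinate variances.

Let $\omega$ consist of $\theta$ and the states of all internal nodes at all sites. Given $\omega$, the model makes the cells independent, and each letter has probability at least $\eta$. Expectations refer to $X$ drawn from the truth and $\omega$ drawn from the posterior.

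For a function $Y$ of $\omega$, let $f(x\mid Y)$ be the probability of $x$ given $Y$ under the model and prior. Write $X^{c\to a}$ for $X$ with cell $c$ set to $a$. Define the vectors

$$r_c(a\mid Y)=\frac{f(X^{c\to a}\mid Y)}{f(X\mid Y)},\qquad p_c(a\mid Y)=\frac{r_c(a\mid Y)}{\sum_b r_c(b\mid Y)}.$$

Thus $p_c(Y)$ is the model's law of cell $c$ given $Y$ and the other cells. It does not depend on $X_c$. We have $p_c\ge\eta$ and $\eta\le r_c\le1/\eta$. Since $r_c=p_c/p_c(X_c)$, each vector is a Lipschitz function of the other.

If $Y$ is a function of $Y^+$, Bayes' rule gives, for any alignment $x'$,

$$\mathbb E\left[\frac{f(x'\mid Y^+)}{f(X\mid Y^+)}\,\Big|\,X,Y\right]=\frac{f(x'\mid Y)}{f(X\mid Y)}. \tag{4}$$

Define the mean predictive variance

$$V(Y)=\frac1N\sum_c\mathbb E\operatorname{Var}\{r_c(Y)\mid X\}\le4\eta^{-2}.$$

By (4) and the law of total variance,

$$V(Y^+)-V(Y)=\frac1N\sum_c\mathbb E\operatorname{Var}\{r_c(Y^+)\mid X,Y\}\ge0. \tag{5}$$

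We first show that $V(\theta)\to0$ and then deduce Theorem 1.

### Posterior variance and overfitting

Let $\mathcal A$ be a set of *active* cells. Each cell is included independently with probability $\rho$, independently of $(X,\omega)$. Let $X^\circ$ be $X$ with all active cells overwritten by one fixed letter.

**Lemma 1.** *For $c\in\mathcal A$, let $h_c$ be a random nonnegative vector with sum at most 1. Suppose the array $(h_c)_{c\in\mathcal A}$ lies in a set of at most $e^H$ such arrays, and that this set is determined by $(\mathcal A,X^\circ)$. Then, for every $Y$,*

$$V(Y)\le C\sqrt{\frac{H}{\rho N}}+\frac{C}{\rho N}\,\mathbb E\sum_{c\in\mathcal A}|h_c-p_c(Y)|. \tag{6}$$

*Proof.* Fix a cell $c$ and the other cells $X_{-c}$. Let $\Lambda$ be the posterior of $Y$ based on $X_{-c}$ alone, and let $\bar p=\int p_c(Y)\,d\Lambda$. If $X_c=a$, the full posterior has density $p_c(a\mid Y)/\bar p(a)$ with respect to $\Lambda$. Hence

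$$\mathbb E\left[\frac{p_c(X_c\mid Y)}{g_c(X_c)}-1\,\Big|\,X_{-c}\right]
=\sum_a\frac{\operatorname{Var}_\Lambda p_c(a\mid Y)}{\bar p(a)}\ge\operatorname{Var}_\Lambda p_c(Y).$$

The density is at most $1/\eta$, and $r_c$ is Lipschitz in $p_c$. So $\operatorname{Var}\{r_c(Y)\mid X\}\le C\operatorname{Var}_\Lambda p_c(Y)$. Summing over cells gives

$$\rho N\,V(Y)\le C\,\mathbb E\sum_{c\in\mathcal A}\left\{\frac{p_c(X_c\mid Y)}{g_c(X_c)}-1\right\}.$$

Replacing $p_c$ by $h_c$ produces the last term of (6).

Now condition on $(\mathcal A,X^\circ)$. For each fixed array, the variables $h_c(X_c)/g_c(X_c)-1$ are independent, have nonpositive means, and lie in intervals of length $1/\varepsilon$. By Hoeffding's lemma, the expected maximum of their sum over $e^H$ arrays is at most $\varepsilon^{-1}(|\mathcal A|H/2)^{1/2}$. Finally, $\mathbb E|\mathcal A|^{1/2}\le(\rho N)^{1/2}$. ∎

### General theory for unrestricted internal branches

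For each integer $k\ge1$, one can delete at most $2s/k$ internal nodes of $T$ so that every remaining component has at most $k$ nodes. To do so, root the tree at an internal node. Repeatedly delete a lowest node whose remaining subtree has more than $k$ nodes, and set that subtree aside.

Fix such a cut set $D(k)$ for each topology. Each component is adjacent to at most $3k$ deleted nodes, which we call its *boundary*.

**Proposition 1.** *For each integer $G\ge2$ there is a constant $C_G$, depending only on $G,\varepsilon,\eta$, such that*

$$V(\theta)\le CG^{-1/2}+C_G\lambda^{1/2}.$$

*Proof.* Put $M=G^2$, $B=G^3$ and $L=\lceil G^4\eta^{-4M}\rceil$.

*Step 1: choosing a scale.* For $t\ge1$ let $D_t=\bigcup_{u\ge t}D(B^u)$, so that $|D_t|\le4s/B^t$. Let $Y_t$ consist of $\theta$ and the states at $D_t$ at all sites.

A *$t$-block* is the set of cells belonging to one site and one component of $T\setminus D_t$. It has at most $B^t$ cells. By the Markov property, $f(x\mid Y_t)$ is a product over $t$-blocks.

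The sets $D_t$ decrease with $t$, so by (5) the numbers $V(Y_t)$ do not increase. Hence some $t\in\{2,\dots,L+1\}$ satisfies

$$V(Y_{t-1})-V(Y_t)\le4\eta^{-2}/L.$$

Put $Y=Y_t$, $Y^+=Y_{t-1}$ and $k=B^t$. With $\sigma_c^2=\operatorname{Var}\{r_c(Y^+)\mid X,Y\}$, equation (5) and the Cauchy–Schwarz inequality give

$$\frac1N\sum_c\mathbb E\sigma_c\le CL^{-1/2}. \tag{7}$$

*Step 2: overwriting the active cells changes predictions little.* Take $\rho=G/k$. For $c\in\mathcal A$, let $p_c^\circ$ be $p_c(Y)$ evaluated at $X^\circ$ instead of $X$. Let $S_c$ be the set of active cells in the $t$-block of $c$. Active cells outside this block have no effect on $p_c^\circ$.

Call $c$ *good* if $|S_c|\le M$ and the cells of $S_c$ lie in distinct $(t-1)$-blocks. Condition on $(X,\omega)$ and on $c\in\mathcal A$. By Markov's inequality and a union bound, $c$ fails to be good with probability at most

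$$\frac{\rho k}{M}+\frac{\rho k}{B}+\frac{\rho^2k^2}{B}\le\frac3G. \tag{8}$$

Suppose $c$ is good, and let $y$ be any assignment of letters to $S_c$. The factorization over $(t-1)$-blocks and (4) give

$$\frac{f(X^{S_c\to y}\mid Y)}{f(X\mid Y)}
=\mathbb E\Big[\prod_{d\in S_c}r_d(y_d\mid Y^+)\,\Big|\,X,Y,\mathcal A\Big].$$

Replace the factors one at a time by their conditional means $r_d(y_d\mid Y)$. This yields

$$\left|\frac{f(X^{S_c\to y}\mid Y)}{f(X\mid Y)}-\prod_{d\in S_c}r_d(y_d\mid Y)\right|\le\eta^{-M}\sum_{d\in S_c}\sigma_d.$$

Both terms on the left are at least $\eta^M$. Set $y_d$ to the fixed letter for $d\ne c$, and normalize each term over $y_c$. The first becomes $p_c^\circ$ and the second becomes $p_c(Y)$. Therefore

$$|p_c^\circ-p_c(Y)|\le C\eta^{-2M}\sum_{d\in S_c}\sigma_d.$$

Averaging over $\mathcal A$ gives

$$\mathbb E\sum_{c\in\mathcal A}\sum_{d\in S_c}\sigma_d\le\rho(1+G)\sum_d\mathbb E\sigma_d.$$

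Combining these bounds with (7) and (8),

$$\frac1{\rho N}\mathbb E\sum_{c\in\mathcal A}|p_c^\circ-p_c(Y)|\le\frac CG+CG\eta^{-2M}L^{-1/2}\le\frac{C'}G. \tag{9}$$

*Step 3: counting.* Let $h_c$ be $p_c^\circ$ with its entries rounded down to multiples of $1/G$. Given $(\mathcal A,X^\circ)$, the array $(h_c)$ is determined by:

- the topology, with at most $e^{Cs\log s}$ choices;
- the allocation of sites, with at most $K^n$ choices;
- the states at $D_t$, with at most $4^{4N/k}$ choices;
- one rounded table for each class and each species.

The table gives the law of the letter of that species as a function of the letters at the other leaves and the boundary nodes of its component. Entries for impossible boundary states are filled in arbitrarily. The table has at most $4k$ arguments, so there are at most $(G+1)^{4^{4k+1}}$ tables.

Since $k\le B^{L+1}$, we may take $H\le CN/k+C_GN\lambda$. After enlarging $C_G$, this gives $H/(\rho N)\le C/G+C_G\lambda$. Lemma 1 and (9) now give the stated bound for $V(Y)$. Finally, $V(\theta)\le V(Y)$ by (5). ∎

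### A polynomial rate for bounded priors

In this subsection constants may also depend on $R$.

Suppose every branch is mixing. Condition on the states of any nodes off the path between two nodes $u$ and $j$. Changing the state at $u$ then changes the conditional law at $j$, in total variation, by at most

$$(1-1/R)^{\operatorname{dist}(u,j)}. \tag{10}$$

Indeed, the states along the path form a Markov chain. Each transition from $a$ to $b$ is proportional to $W(a,b)w(b)$, where $W$ is a branch matrix or its transpose and $w\ge0$. This transition probability is at least $R^{-1}w(b)/\sum_{b'}w(b')$ for every $a$. So two copies can be coupled with probability at least $1/R$ at each step.

**Proposition 2.** *For $R$-bounded priors, $V(\theta)\le C\lambda^\kappa$ for some $\kappa=\kappa(R)>0$.*

*Proof.* Assume $\lambda\le1$. Cut the tree at $D(k)$, where $k\ge2$, and take $\rho=k^{-2}$.

For an active cell $c=(i,j)$, let $h_c$ be the conditional law of leaf $j$ at site $i$, with the other leaves of its component as in $X^\circ$ and all boundary nodes in one fixed state. Compute this law after rounding the logarithms of all matrix entries and root frequencies to multiples of $k^{-2}$. Only $O(k)$ factors are involved, so rounding changes it by $O(1/k)$. The logarithm of the number of arrays satisfies

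$$H\le C(s\log s+n\log K+Ks\log k)\le CN\lambda\log k.$$

With probability at least $1-1/k$, no other cell in the same site and component is active. The vector $p_c(\theta)$ is an average over boundary states. Changing those states one at a time and using (10), we then get

$$|h_c-p_c(\theta)|\le C/k+C\sum_{u}(1-1/R)^{\operatorname{dist}(u,j)},$$

where $u$ ranges over the boundary of the component.

Choose $\tau\in(0,1/2]$ with $1-1/R\le2^{-\tau}$. A deleted node borders components with at most $3k$ leaves in all, and at most $3\cdot2^d$ of these leaves are at distance $d$. Splitting at $d=\log_2k$ shows that its contribution, summed over $j$, is at most $Ck^{1-\tau}$. There are at most $2s/k$ deleted nodes, so Lemma 1 gives

$$V(\theta)\le Ck^{-\tau}+Ck(\lambda\log k)^{1/2}.$$

Take $k=1+\lceil\lambda^{-1/4}\rceil$ and $\kappa=\tau/4$. ∎

### From predictions to topologies

Let $\theta$ and $\theta'$ be independent posterior draws given $X$, with trees $T$ and $T'$. The *span* of a set of species is the smallest subtree containing it. Let $\mathcal Q_R(\theta)$ be the family of sets of two or four species whose span in $T$ has at most $R$ branches.

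For a site and an assignment of letters to all species outside $Q$, the *conditional table* of $Q$ is the model's conditional law of the letters in $Q$. Say that $Q$ is *$\delta$-separating* if the tables under $\theta$ and $\theta'$ differ by at least $\delta$, for every site and every such assignment.

**Lemma 2.** *The expected number of $\delta$-separating sets in $\mathcal Q_R(\theta)$ is at most $C_{R,\delta}\,sV(\theta)$.*

*Proof.* Let $\Delta_{ij}(x)=|p_{ij}(\theta)-p_{ij}(\theta')|^2$, evaluated at the alignment $x$.

Two entries of a conditional table that differ in one letter have a ratio determined by the corresponding $p_{ij}$. Any two entries are linked by at most four such changes. Since $p_{ij}\ge\eta$, the table is a Lipschitz function of these one-letter laws. Consequently,

$$n\,\mathbf 1\{Q\text{ is }\delta\text{-separating}\}\le C\delta^{-2}\sum_i\sum_{j\in Q}\sum_y\Delta_{ij}\big(X^{\{i\}\times Q\to y}\big). \tag{11}$$

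With respect to counting measure and two copies of the prior, $(X,\theta,\theta')$ has density

$$g(x)f(x\mid\theta)f(x\mid\theta')/f(x)^2,$$

where $g=\prod_cg_c$ and $f(x)$ is the marginal likelihood. Changing at most four cells multiplies this density by a factor between $1/C$ and $C$. The overwriting map is at most $4^4$-to-one. So for fixed $Q,i,j,y$,

$$\mathbb E\big[\mathbf 1\{Q\in\mathcal Q_R(\theta)\}\Delta_{ij}(X^{\{i\}\times Q\to y})\big]\le C\,\mathbb E\big[\mathbf 1\{Q\in\mathcal Q_R(\theta)\}\Delta_{ij}(X)\big].$$

Sum (11) over $Q\in\mathcal Q_R(\theta)$ and take expectations. Each species lies in at most $C_R$ of these sets, and $\sum_{ij}\mathbb E\Delta_{ij}(X)\le CnsV(\theta)$. The lemma follows. ∎

The next lemma applies the familiar rank test for a split [17] to conditional tables.

**Lemma 3.** *There is $\delta=\delta(R,\eta)>0$ with the following property. If $Q$ is $R$-regular in $\theta$, and $T$ and $T'$ induce different topologies on $Q$, then $Q$ is $\delta$-separating.*

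*Proof.* Label $Q$ so that $T$ shows $12|34$ and $T'$ shows $13|24$. Arrange each conditional table as a $16\times16$ matrix, with rows $(y_1,y_3)$ and columns $(y_2,y_4)$.

Under $\theta'$, these two pairs are independent given the state of one node on the central path. So the matrix has rank at most 4.

Under $\theta$, let $S$ be the subtree in the definition of regularity. Summing over everything beyond a branch leaving $S$ gives a weight vector at its endpoint in $S$. That branch is mixing, so after scaling, the vector has entries in $[1/R,1]$.

The matrices within $S$ are nonnegative and invertible, so they and their transposes map positive vectors to positive vectors. Summing over the rest of $S$ therefore puts a positive weight vector on each internal node of the span of $Q$. The table is thus proportional to

$$\sum_{u,v}W(u,v)A_1(u,y_1)A_2(u,y_2)A_3(v,y_3)A_4(v,y_4).$$

Here $W$ and each $A_l$ are products of branch matrices, their transposes, and positive diagonal matrices. Each $A_l$ is invertible. All entries of $W$ are positive, because one of its factors comes from a mixing branch. The $16\times16$ matrix is proportional to

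$$(A_1\otimes A_3)^{\mathsf T}\operatorname{diag}\{W(u,v)\}(A_2\otimes A_4),$$

so its determinant is nonzero.

There are finitely many shapes for $S$. For each, the admissible matrices, root distribution and incoming weight vectors range over a compact set. The absolute determinant of the normalized table is therefore bounded below in terms of $R$ and $\eta$. The determinant is Lipschitz on probability tables and vanishes under $\theta'$, which proves the lemma. ∎

**Proof of Theorem 1.** Given $X$ and $\theta$, the quantity $1-P_Q$ is the probability that $T'$ disagrees with $T$ on $Q$. Lemmas 2 and 3 give $U_R\le C_RV(\theta)$. In Proposition 1, let $\lambda\to0$ and then $G\to\infty$. Proposition 2 gives the rate. ∎

### Analysis of branches and clades

The *depth* of a directed branch is the distance from its head to the nearest leaf beyond it. In any binary tree,

$$\#\{\text{directed branches of depth}>d\}\le4s\,2^{-d}. \tag{12}$$

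To see this, root the tree at a leaf. Let $N_d$ count the other nodes whose nearest descendant leaf is at distance at least $d$. For $d\ge1$, both children of such a node are counted by $N_{d-1}$. Hence $N_d\le2s\,2^{-d}$.

A downward branch of depth greater than $d$ ends at such a node. An upward branch of depth greater than $d$ starts at the sibling of such a node. This proves (12).

Under an $R$-bounded prior, any quartet whose span has at most $R'$ branches is $\max(R,R')$-regular.

**Proof of Theorem 2(a).** By (12), all but $8s\,2^{-d}$ internal branches have a local quartet spanning at most $4d+5$ branches. Distinct branches have distinct local quartets. By Theorem 1, the expected number of these short quartets with support at most $1-\alpha$ is $o(s)$. Divide by $s-3\ge s/4$, and let $d\to\infty$. ∎

**Proof of Theorem 2(b).** The left side of (3) is the expected number of clades $J$ of $T$, with $|J|\le m$, that are not clades of $T'$. Each species lies in at most $2^m$ clades of $T$ of this size. Any two members of such a clade are within distance $2m$ in $T$.

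First consider a pair of species within distance $2m$ in $T$. Its $4\times4$ conditional table under $\theta$ is proportional to a product of invertible matrices. As in Lemma 3, its absolute determinant is bounded below in terms of $R,\eta,m$. If the pair is at distance greater than $D$ in $T'$, then (10) bounds the absolute determinant under $\theta'$ by $C(1-1/R)^D$.

For a large fixed $D$, such a pair is therefore $\delta$-separating for a fixed $\delta>0$. By Lemma 2 and Proposition 1, the expected number of such pairs is $o(s)$. Discard the clades that contain one.

Each remaining $J$ has diameter at most $D$ in $T'$. Since it is not a clade of $T'$, at least two subtrees attach to its span in $T'$, at distinct nodes. Discard $J$ if a branch leading into an attached subtree has depth greater than $d$. By (12), this discards at most $C_{m,D}\,s\,2^{-d}$ clades.

Otherwise, choose nearest leaves $j_1,j_2$ in two attached subtrees. Take a branch of the span between their attachment points. It has members of $J$ on both sides, say $a$ on the side of $j_1$ and $b$ on the side of $j_2$. Thus $T'$ shows $aj_1|bj_2$, whereas $T$ shows $ab|j_1j_2$.

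This quartet spans at most $mD+2d+2$ branches in $T'$. By Theorem 1, with $\theta$ and $\theta'$ exchanged, the expected number of such quartets is $o(s)$. Each accounts for at most $4\cdot2^m$ clades. Letting $d\to\infty$ completes the proof. ∎

**Proof of the Corollary.** Choose $r_0>0$ such that a site has rate at least $r_0$ with probability $p_0>0$. Let $Z$ contain the rates, the root states and all columns with rate below $r_0$. The other columns satisfy (N) with $\varepsilon=(1-e^{-4r_0t/3})/4$. With probability tending to 1 there are at least $p_0n/2$ of them, so Theorem 2(a) applies.

The truth and the prior are both invariant under relabeling. In an independent alignment, each of the three topologies on any given quartet therefore has expected posterior probability $1/3$. ∎

### Analysis of logarithmic sequence lengths

**Proof of Theorem 3.**

*The prior.* Let $m=\lfloor e^{\beta n}\rfloor$, where $0<\beta\le1/(2A)$ will be chosen below. Then $m\le\sqrt s$. Form $\lfloor s/(4m)\rfloor$ groups of $4m$ species.

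In each group, build $m$ clades of shape $(((1,*),2),3)$, with JC branches of length 0.1. Positions 1, 2 and 3 of each clade hold fixed species. The other $m$ species are assigned to the positions $*$ by a uniformly random bijection $\pi$, independently across groups. Join the clades and any leftover species in a fixed tree, using branches whose matrices have all entries $1/4$.

The clades are independent under the model, and the four species of each form a 40-regular quartet. Let $\pi$ and $\pi'$ be two posterior draws for one group. If $\pi'(j)\ne\pi(j)$, the quartet $1j|23$ of the first tree appears as $12|3j$ in the second. For large $s$ at least $s/8$ species are movable. So it suffices to bound $m^{-1}\sum_j\mathbb P\{\pi(j)\ne\pi'(j)\}$ away from zero.

Let $p_{iu}$ be the law of the letter at position $*$ of clade $u$ at site $i$, given the three fixed species. Put

$$\psi_{iu}(a)=\log p_{iu}(a)-\tfrac14\sum_b\log p_{iu}(b),\qquad \ell(j,u)=\sum_i\psi_{iu}(X_{ij}).$$

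The posterior of $\pi$ is proportional to $e^{F(\pi)}$, where $F(\pi)=\sum_j\ell(j,\pi(j))$.

*An upper bound on $\mathbb EF(\pi)$.* Fix $c=(i,j)$, and let $\Lambda$ be the posterior based on $X_{-c}$. Write $p=p_{i\pi(j)}$ and $\psi=\psi_{i\pi(j)}$. Since $\sum_a\psi(a)=0$,

$$\mathbb E[\psi(X_c)\mid X_{-c}]=\frac14\sum_a\frac{\operatorname{Cov}_\Lambda\{\psi(a),p(a)\}}{\int p(a)\,d\Lambda}\le C\,\Lambda^{\otimes2}\{\pi(j)\ne\pi'(j)\}.$$

The full posterior has density at least $\eta$ with respect to $\Lambda$. Summing over cells gives

$$\mathbb EF(\pi)\le Cn\sum_j\mathbb P\{\pi(j)\ne\pi'(j)\}. \tag{13}$$

*A lower bound.* Identify the letters with $\mathbb Z_4$, and let $z_{iu}$ be the letter at position 1 of clade $u$. Condition on the differences between $z_{iu}$ and the letters at positions 2 and 3, for all $i$ and $u$.

By the symmetry of JC, $\ell(j,u)$ is then a function of $(X_{ij}-z_{iu})_i$. These vectors are uniform and pairwise independent over $(j,u)$. Hence the variables $\ell(j,u)$ are pairwise independent.

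Each $\ell(j,u)$ is a sum of $n$ independent, bounded, centered terms, with finitely many possible laws. None of these laws is degenerate, because under JC the letter $z_{iu}$ is strictly more likely at $*$ than a letter absent from positions 1–3.

For small $t>0$, tilting each term to have mean $2t$ costs $O(t^2)$ in relative entropy. The usual change-of-measure bound therefore gives an absolute constant $C_0$ such that, for large $n$,

$$\mathbb P\{\ell(j,u)\ge tn\}\ge p_*:=e^{-C_0t^2n}.$$

Take $\beta=2C_0t^2$, with $t$ so small that $\beta\le\min\{t/2,1/(2A)\}$.

Join $j$ to $u$ when $\ell(j,u)\ge tn$, and thin the edges independently so that each is present with probability exactly $p_*$. Every degree has mean $mp_*\to\infty$ and variance at most $mp_*$. For fixed $\zeta>0$, deleting the edges at vertices of degree above $(1+\zeta)mp_*$ loses $o(m^2p_*)$ edges in expectation.

By König's edge-coloring theorem, a bipartite graph with $E$ edges and maximum degree $D$ has a matching of size at least $E/D$. Since $\zeta$ is arbitrary, the largest matching has expected size $(1-o(1))m$. Complete it to a bijection and use $|\ell|\le Cn$. This gives

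$$\mathbb E\max_\pi F(\pi)\ge(t-o(1))mn.$$

The posterior mean of $F$ equals $\log\sum_\pi e^{F(\pi)}$ minus the posterior entropy. It is thus at least $\max_\pi F(\pi)-\log m!$. Since $\log m!\le\beta mn$, we obtain $\mathbb EF(\pi)\ge(t/2-o(1))mn$. Comparison with (13) proves the theorem. ∎
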